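# A short proof of the reduction in factor dimension under causal effects

Claude

*Autonomous unpublished manuscript*

**Summary.** A short proof is given of the theorem of VanderWeele and Batty on the equilibrium of a factor model whose factors causally affect one another. The proof does not calculate the limiting distribution. It observes that certain linear combinations of the indicators are eventually left with nothing but measurement error, and it counts them. No eigenvalues, normal forms or results on limits of matrix powers are used. The argument also does without convergence of the powers of the matrix of causal effects, which the original proof deduces from the hypotheses but which, as an example shows, does not follow from them. Two extensions are noted.

*Keywords*: Causal effect; convergence in distribution; dimensionality; dynamic factor model; stable subspace

## 1. Introduction

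When a single factor accounts for the covariances among a set of survey items, the items are commonly taken to measure a single construct. VanderWeele and Batty (2023) showed that this inference can fail if there are several factors that influence one another over time. By their Theorem 1, the number of factors that suffices in equilibrium is the rank of a certain limiting matrix, and this rank may be smaller than the number of factors that generated the data.

Their proof, the only one of which we are aware, calculates the equilibrium. It asserts that the powers of the matrix of causal effects converge, passes to the Jordan normal form, obtains the form of the limit from a theorem of Oldenburger (1940), and then reads off the factors. The present note shows that all of these steps can be omitted. We keep only the solution of the recursion for the factors, and ask which linear combinations of the factors die out.

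That question is a familiar one in time series analysis. The combinations concerned form the stable subspace of the transposed matrix, which is usually described by spectral projections (see, e.g., Beare *et al.*, 2024). Counting persistent components through the combinations that eliminate them is also the idea behind cointegration and common trends (Engle and Granger, 1987; Stock and Watson, 1988). The contribution here is to note that, for the theorem in question, the definition of the stable subspace is all that is needed.

## 2. Factor Analysis in Equilibrium with Causally Related Factors

Let $p$ indicators $Y^t$ and $m$ latent factors $\eta^t$ satisfy

$$Y^t=\Lambda\eta^t+\varepsilon,\qquad \eta^t=B\eta^{t-1}+W^t,$$

where $\Lambda$ is a real $p\times m$ matrix of loadings, $B$ is a real $m\times m$ matrix of causal effects, $\varepsilon$ is a vector of independent normal measurement errors, and the $W^t$ are random disturbances. A superscript denotes time on a random vector and a power on a matrix. When $B$ is invertible we write $S^t=\sum_{k=1}^tB^{-k}W^k$, and induction on $t$ gives, as in VanderWeele and Batty (2023),

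$$\eta^t=B^t(\eta^0+S^t).$$

Define

$$N=\{a\in\mathbb R^m:\ a'B^t\to0\text{ as }t\to\infty\},\qquad r=m-\dim N.$$

The set $N$ is a linear subspace, whether or not $B^t$ converges.

A limit in distribution $Y^*$ is determined only in law. To say that it *follows a factor model with $r$ factors* thus means that, on some probability space,

$$Y^*=\Lambda^*\eta^*+\varepsilon,$$

where $\Lambda^*$ is a constant $p\times r$ matrix, $\eta^*$ is a random vector with $r$ components, and $Y^*$ and $\varepsilon$ have their given distributions. For $r=0$ this reads $Y^*=\varepsilon$.

We use three textbook facts about sequences of random vectors (van der Vaart, 1998, Theorems 2.3 and 2.4). A sequence that converges in distribution is bounded in probability. A sequence that is bounded in probability has a subsequence that converges in distribution. Continuous maps preserve convergence in distribution.

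**Theorem 1** *Assume that (i) $Y^t$ converges in distribution to $Y^*$, (ii) $B$ is invertible, and (iii) $S^t$ converges in distribution. Then $Y^*$ follows a factor model with $r$ factors, in which $\eta^*$ is independent of $\varepsilon$ if each $\eta^t$ is. If $B=QDQ^{-1}$ and $D^*=\lim_{t\to\infty}D^t$ exists, then $r=\operatorname{rank}(D^*)$.*

**Proof**. Let the $r$ columns of $U$ be a basis of $N^\perp$, and put $\Lambda^*=\Lambda U$. If $c'\Lambda^*=0$, then $\Lambda'c\in N$, and so

$$c'(Y^t-\varepsilon)=(c'\Lambda B^t)(\eta^0+S^t)\to0\quad\text{in probability},\tag{1}$$

since the first term of the product tends to zero and the second is bounded in probability by (iii).

By (i), the pairs $(Y^t,\varepsilon)$ are bounded in probability, so a subsequence converges in distribution to a pair $(Y^*,\varepsilon)$ with the given marginals. By (1), $c'(Y^*-\varepsilon)=0$ almost surely for each $c$ in a basis of the left null space of $\Lambda^*$. Hence $Y^*-\varepsilon$ lies almost surely in the column space of $\Lambda^*$. It therefore equals $\Lambda^*\eta^*$, where $\eta^*=G(Y^*-\varepsilon)$ and $G$ is any linear right inverse of $\Lambda^*$ on that space. If each $\eta^t$ is independent of $\varepsilon$, the joint characteristic function of $Y^t-\varepsilon$ and $\varepsilon$ factorizes, and so does its limit.

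Finally, if $D^*$ exists then $B^t\to QD^*Q^{-1}$. In that case $N$ is the left null space of this real matrix, so $r=\operatorname{rank}(D^*)$. ∎

Taking $D$ to be the Jordan form of $B$ gives Theorem 1 of VanderWeele and Batty (2023), whose conclusion is a factor model with $\operatorname{rank}(D^*)$ factors. Their further assumptions, that the $W^t$ are independent and normal and that the limit of $S^t$ is normal, have not been used.

Their corollary for two factors, which they prove by going through the possible $2\times2$ Jordan forms, also follows at once, and for every $m$.

**Corollary** *If $D^*$ exists, then $r=m$ if and only if $B=I$.*

**Proof**. The matrix $B^*=\lim_{t\to\infty}B^t$ has rank $r$ and satisfies $B^*B=B^*$. If $r=m$ we may cancel $B^*$ to obtain $B=I$. Conversely, $B=I$ gives $N=\{0\}$. ∎

Thus, when the conditions of Theorem 1 hold and $D^*$ exists, two factors with any causal effect between them leave an equilibrium for which one factor is enough.

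Three points of comparison with the original proof may be noted. First, the spectral theory has been removed and nothing is cited in its place. The only linear algebra used is that of orthogonal complements and rank, and the matrices $Q$ and $D$ appear at the end merely to translate $r$ into the original notation.

Second, the original proof passes to the limit in a sum involving $\eta^0$, $S^t$ and $\varepsilon$. This calls for their joint convergence, and so for some attention to the dependence among them. In (1) the limit is zero, so boundedness in probability suffices, and $\eta^0$ may have any distribution and any dependence on the other variables. The only cost is the selection of one subsequence.

Third, the original proof starts from the assertion that convergence of $Y^t$ in distribution forces convergence of $B^t$. The proof above has no such step. This matters, since the assertion is false, as we now show.

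## 3. Example: Two Factors That Exchange Places

Take

$$B=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \Lambda=\frac12\begin{pmatrix}1&0\\1&0\\0&1\\0&1\end{pmatrix}.$$

Let $\eta^0$, $W^t$ and $\varepsilon$ be mutually independent centred normal vectors with covariance matrices $I$, $2^{-t}I$ and $\tfrac12I$ respectively. Since $B$ is orthogonal, $S^t$ and $\eta^t$ are centred normal with covariance matrices $(1-2^{-t})I$ and $(2-2^{-t})I$. Hence $S^t$ has a normal limit, and $Y^t$ converges in distribution to a centred normal vector with covariance matrix

$$(\sigma_{ij})=2\Lambda\Lambda'+\tfrac12I.$$

Every hypothesis listed in the original theorem holds. However, $D=\operatorname{diag}(1,-1)$, and $D^t$ has no limit.

Nor does the equilibrium reduce to one factor. A one-factor model with independent errors would satisfy the tetrad identity $\sigma_{12}\sigma_{34}=\sigma_{13}\sigma_{24}$, whereas here the left side is $1/4$ and the right side is $0$. If the indicators are required to have unit variance at every wave, and not only in the limit, the same conclusions hold with $W^t=0$ and $\operatorname{Var}(\eta^0)=2I$.

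The existence of $D^*$, without which $\operatorname{rank}(D^*)$ has no meaning, must therefore be read as an assumption of the original theorem and its corollary. Theorem 1 above applies with or without that assumption. In this example $N=\{0\}$, and it gives the correct count $r=2$.

## 4. Some Extensions

The two results of this section are not needed for Theorem 1.

Like the original result, Theorem 1 states that $r$ factors suffice. In degenerate cases, such as $\Lambda=0$, fewer will do. The following shows that in the usual nondegenerate setting the count is exact, for the given error distribution.

**Proposition 1** *Assume, in addition to (i)–(iii), that $\Lambda$ has rank $m$, that $\eta^0$ is normal with nonsingular covariance matrix $\Sigma$, and that $\eta^0$, $\varepsilon$ and the sequence $(W^t)$ are mutually independent. Then any representation $Y^*=\mu+L\xi+\varepsilon$, with $\mu$ and $L$ constant, has $\operatorname{rank}(L)\ge r$.*

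**Proof**. Let $c'L=0$ and put $a=\Lambda'c$. By independence,

$$\left|E e^{ic'Y^t}\right|\le\exp\left\{-\tfrac12a'B^t\Sigma(B^t)'a\right\}\left|E e^{ic'\varepsilon}\right|.$$

The left side tends to $|Ee^{ic'Y^*}|=|Ee^{ic'\varepsilon}|$, which is positive because $\varepsilon$ is normal. The exponential must therefore tend to 1. Since $\Sigma$ is nonsingular, $a\in N$, and so $c'\Lambda U=0$. The column space of $L$ thus contains that of $\Lambda U$, which has dimension $r$. ∎

Conditions (ii) and (iii) entered the proof of Theorem 1 only through (1). They can be replaced by the requirement that the disturbances vanish, however slowly.

**Proposition 2** *Theorem 1 remains true if (ii) and (iii) are replaced by the condition that $E\|W^t\|$ is finite for all $t$ and tends to zero.*

**Proof**. It suffices to show that $a'\eta^t\to0$ in probability for each $a\in N$. The matrix $B'$ maps $N$ into itself, and the powers of its restriction to $N$ tend to zero. One of these powers has operator norm less than 1, so $\sum_k\|a'B^k\|<\infty$. Now

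$$a'\eta^t=a'B^t\eta^0+\sum_{k=0}^{t-1}a'B^kW^{t-k}.$$

The first term tends to zero pointwise. The second has expected absolute value at most $\sum_{k=0}^{t-1}\|a'B^k\|\,E\|W^{t-k}\|$, which tends to zero by dominated convergence. ∎

For instance, let $B$ be $2\times2$ with diagonal entries $0.8$ and off-diagonal entries $0.2$, so that its eigenvalues are $1$ and $0.6$. Let the $W^t$ be independent centred normal vectors with covariance matrices $\delta^{2t}I$, where $\delta>0$. Condition (iii) holds only for $\delta<0.6$, whereas Proposition 2 shows that the equilibrium has a one-factor representation for every $\delta<1$.

## 5. Discussion

The reduction in dimension found by VanderWeele and Batty (2023) has an elementary explanation. If the causal dynamics damp a linear combination of the factors, and the disturbances decay too quickly to replenish it, then that combination is absent from the equilibrium. Each such combination, up to linear dependence, removes one factor. Neither the form of the limit of $B^t$ nor its existence plays any part in this count.

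Convergence of $B^t$ matters only at the later step, in the Corollary, where it ensures that any causal effect produces at least one damped combination. Their caution about inferring unidimensionality from a single wave of data is unaffected by the example in Section 3, since it requires only that causally related factors can give rise to a one-factor equilibrium.
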